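\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\Fbar}{\overline{\mathbb F}}
\DeclareMathOperator*{\Res}{Res}

\begin{document}
\title{The number of terminals in generalized Fano and non-Fano networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every finite set $P$ of primes there are networks that are linearly solvable, in every vector dimension including one, exactly when the characteristic of the field lies in $P$, or exactly when it lies outside $P$. The generalized Fano and non-Fano networks of Das and Rai achieve this with on the order of $q$ sources and terminals, where $q$ is the product of the primes in $P$. We ask how few are needed when the rest of the network may be any acyclic graph, however large. For any fixed number $k\ge3$ of sources and almost all primes $p$, we show that the least number of terminals for $P=\{p\}$ is $\Theta(\log p/\log\log p)$. With no limit on the sources, $\Omega((\log p/\log\log p)^{1/4})$ terminals are still needed for almost all $p$. The lower bounds rest on a theorem about arbitrary demands. Suppose that an acyclic network with $k$ unit-rate sources and $t$ terminals, each demanding one message, has a scalar linear solution over a field of characteristic zero or greater than $(kt)^{2kt}$. Then over a finite extension of that field it has a solution with at most $(k-1)k^2t$ coding edges.
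\end{abstract}

\section{Introduction}
In linear network coding the messages are vectors over a finite field, and every node sends linear functions of what it receives. For multicast any sufficiently large field will do. For general demands the characteristic matters: the Fano and non-Fano networks of Dougherty \textit{et al.} \cite{dfz05,dfz07} are linearly solvable only in even and only in odd characteristic, respectively.

Rai and Dey \cite{rai} realized every finite or co-finite set of characteristics in every vector dimension. Das and Rai \cite{das} did so by enlarging the Fano and non-Fano networks, and noted as an advantage that their networks have fewer sources, terminals, nodes and edges. For the set of prime divisors of $q$, their two networks have $q+1$ sources, and $2q$ and $q+2$ terminals respectively. The related networks of Connelly and Zeger \cite{cz}, studied recently in \cite{pena}, also have linearly many sources and terminals.

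In this paper we ask how far these two numbers can be reduced. The Fano network has three sources and three terminals, and one might hope to reach every other prime by changing only its interior. Counting networks does not exclude this, since infinitely many networks have three sources and three terminals. We show that it is impossible. Let a network with $k$ sources and $t$ terminals have scalar linear solutions exactly in the characteristics in a finite set $P$, or exactly in those outside $P$, and let $q$ be the product of the primes in $P$. Then
\[
k^3t=\Omega(\log\log q/\log\log\log q).
\]
For almost all primes $p$, if $p\in P$ then
\[
k^3t=\Omega(\log p/\log\log p).
\]
Both bounds also hold with $t^4$ in place of $k^3t$. For fixed $k\ge3$ the second bound is tight when $P=\{p\}$. The first is tight up to the factor $\log\log\log q$ for infinitely many $P$. The bounds apply to networks that work in every vector dimension, as those of \cite{das} do. They do not apply to networks that are only required to work in some unspecified dimension.

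The main step is to bound the number of coding edges in terms of $k$ and $t$ alone. For acyclic multicast of $h$ messages to $N$ receivers, Langberg \textit{et al.} \cite{lsb} proved the bound $h^3N^2$. For two messages and arbitrary demands, Song \textit{et al.} \cite{song} proved the tight bound $\max\{3,2t-2\}$. For several unicast sessions, Iwama \textit{et al.} \cite{iwama} bounded the number of coding nodes in terms of the number of sessions and the size of the field. A bound that grows with the field cannot be used to limit its characteristic. We prove the bound $(k-1)k^2t$ for any number of messages and arbitrary demands, for scalar linear codes over an algebraically closed field of characteristic zero or greater than $(kt)^{2kt}$.

The proof starts from the transfer matrix description of Koetter and M\'edard \cite{km}. It ends with a triangular linear independence argument for tensors, a device used for cut sparsifiers in \cite{kw,hlw}. The new ingredient is the construction of the separating linear forms from residues, taken at the two values of a coding coefficient that would turn coding into forwarding.

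The other ingredients are adapted from earlier work. We pass from small systems of equations to primes by a theorem of D'Andrea \textit{et al.} \cite{doss}; a similar step for matroids appears in \cite{bell}. The matching networks use von Staudt's arithmetic. It has been used for small matroids of prescribed characteristic \cite{bry}, for scalar network codes \cite{dfz08}, and with matrix coordinates \cite{kpy}.

The paper is organized as follows. Section~\ref{s1} fixes the model and replaces networks by circuits. Section~\ref{s2} bounds the number of coding edges, and Section~\ref{s3} derives the lower bounds. Section~\ref{s4} constructs networks with three sources, and Section~\ref{s5} concludes.

\section{Preliminaries}\label{s1}
A network $\cN$ is a finite directed acyclic graph, possibly with parallel edges. It has $k$ sources, without incoming edges, and $t$ terminals, without outgoing edges. Each source generates one message and each terminal demands one. A node with several demands is counted as several terminals.

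In a $d$-dimensional vector linear code over a field $F$, the messages and the edge symbols lie in $F^d$. An edge carries a combination, with $d\times d$ matrix coefficients, of the symbols available at its tail. The code is a solution if every terminal can form its demand in the same way. It is scalar if $d=1$. A \emph{coding edge} is one that uses at least two incoming symbols with non-zero coefficients.

Let $P$ be a non-empty finite set of primes. We call $\cN$ a \emph{$P$-Fano network} if, for every finite field $F$ and every $d\ge1$, it has a $d$-dimensional solution over $F$ precisely when $\operatorname{char}F\in P$. A \emph{$P$-non-Fano network} is defined in the same way with $\operatorname{char}F\notin P$. Let $\chi(\cN)$ be the set of primes $p$ such that $\cN$ has a scalar linear solution over some finite field of characteristic $p$, or equivalently over the algebraic closure $\Fbar_p$. In the two cases above, $\chi(\cN)$ is $P$ or its complement.

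Put $h=k-1$. A \emph{circuit} has $k$ inputs followed by gates $1,\ldots,n$; inputs and gates are its nodes. Each gate $v$ has two parents $v'$ and $v''$ among the earlier nodes. There are also $t$ outputs, each consisting of a node and a demanded input. Place the inputs at the origin and the unit vectors of $F^h$. Given $y\in F^n$, place each gate $v$ at the point
\[
\pi_v=(1-y_v)\pi_{v'}+y_v\pi_{v''}.
\]
We call $y$ a \emph{solution} if every output node lies at its demanded input. This is a system of $ht$ integer polynomial equations, each of degree at most one in every variable.

Let $K$ be algebraically closed. A circuit is \emph{$K$-minimal} if it has a solution over $K$, but none with a coordinate equal to $0$ or $1$. By the Nullstellensatz, it then has no solution with such a coordinate over any extension of $K$.

\begin{lemma}\label{circuit}
Suppose that $\cN$ has a scalar linear solution over an algebraically closed field $K$. Then there is a $K$-minimal circuit $\cC$ with $k$ inputs and $t$ outputs that has the following property. If $\cC$ has $n$ gates and has a solution over a field $F$, then $\cN$ has a scalar linear solution over $F$ with at most $n$ coding edges.
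\end{lemma}
\begin{IEEEproof}
Regard each symbol as a vector in $K^k$, and leave the edges that carry zero idle. Write every other edge symbol, and every decoded message, as a combination with non-zero coefficients of linearly independent symbols available at that node. Form each combination one term at a time, with a gate for each addition. All partial sums are non-zero.

As $K$ is infinite, some linear form $\ell$ vanishes on none of these vectors and on no message. Rescale each of them so that $\ell$ takes the value $1$. Every addition becomes an affine combination, and the rescaled messages form an affine frame of the hyperplane $\ell=1$. This gives a circuit with a solution over $K$.

Conversely, take a solution of this circuit over $F$. Assign to each node the combination of the messages given by its barycentric coordinates. This is a solution of $\cN$, and each coding edge contains a gate with $y_v\notin\{0,1\}$.

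If some solution over $K$ has $y_v=0$ or $y_v=1$, delete $v$ and replace all references to it by $v'$ or $v''$ respectively. Solutions of the smaller circuit are solutions of the larger one with that value of $y_v$. Repeat until the circuit is $K$-minimal.
\end{IEEEproof}

We use two standard forms of B\'ezout's inequality for polynomials of degree at most $D\ge1$ in $m$ variables over an infinite field. Every irreducible component of their zero set has degree at most $D^m$. If they have finitely many zeros over the algebraic closure, the quotient of the polynomial ring by their ideal has dimension at most $D^m$.

\section{The number of coding edges}\label{s2}
In this section $K$ is algebraically closed, of characteristic zero or greater than $(kt)^{2kt}$. We fix a $K$-minimal circuit with $k$ inputs, $t$ outputs and $n$ gates. We show that $n\le(k-1)k^2t$.

Choose a solution $\eta$ over an extension of $K$ for which $L=K(\eta)$ has the largest possible transcendence degree over $K$. Call a gate $v$ \emph{dependent} if $\eta_v$ is algebraic over $K(\eta_w:w<v)$, and \emph{free} otherwise. Let $\cD$ and $\cF$ be the sets of dependent and free gates, and put $r=|\cD|$. The free coordinates form a transcendence basis of $L$. A non-empty variety cut out by $ht$ equations has codimension at most $ht$, so
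\begin{equation}\label{rbound}
r\le ht .
\end{equation}
In particular, the integers $1,\ldots,r^{2r}$ are non-zero in $K$. (We take $0^0=1$.)

\begin{lemma}\label{degree}
Let $\zeta$ be a solution over an extension of $K$. Let $\mathcal B$ be a set of $n-r$ gates whose coordinates $\zeta_{\mathcal B}$ are algebraically independent over $K$. Then $[K(\zeta):K(\zeta_{\mathcal B})]\le r^r$.
\end{lemma}
\begin{IEEEproof}
Fixing these coordinates leaves equations of degree at most $r$ in $r$ unknowns. If their zero set had positive dimension, there would be a solution of transcendence degree greater than $n-r$. So the zero set is finite, and B\'ezout's inequality applies.
\end{IEEEproof}

It follows that $L$ is separable over $K(\eta_{\cF})$. For $i\in\cF$, the derivation $\partial/\partial\eta_i$ of $K(\eta_{\cF})$ therefore extends uniquely to a derivation $\xi_i$ of $L$. For $x\in\cD$ put $\gamma_{ix}=\xi_i\eta_x$. The minimal polynomial of $\eta_x$ over $K(\eta_{\cF})$ involves only free coordinates before $x$. Differentiating it gives
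\begin{equation}\label{gamma}
\gamma_{ix}\in K(\eta_w:w\le x),\qquad \gamma_{ix}=0\ \text{ if }x<i .
\end{equation}

We now write the circuit in matrix form. Let $e_v$ be the unit column vector of node $v$, and put $\delta_v=e_{v''}-e_{v'}$ for each gate. Define
\[
Z(y)=\Big(I-\sum_{v=1}^n e_v(e_{v'}+y_v\delta_v)^{\top}\Big)^{-1}.
\]
The sum is strictly lower triangular, so $Z(y)$ has polynomial entries. The points $\pi_v$ are the rows of $Z(y)S$, where $S$ has the input points in the input rows and zeros elsewhere. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ gives
\begin{equation}\label{resolvent}
Z(\tilde y)-Z(y)=\sum_v(\tilde y_v-y_v)\,Z(\tilde y)e_v\delta_v^{\top}Z(y).
\end{equation}
Let $W$ be the matrix with $t+r$ rows: one row $e_o^{\top}$ for each output node $o$, and one row $\delta_x^{\top}$ for each $x\in\cD$. Put
\begin{align*}
\Theta(y)&=WZ(y)S, & f_v(y)&=\delta_v^{\top}Z(y)S,\\
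g_v(y)&=WZ(y)e_v, & z_{wv}(y)&=\delta_v^{\top}Z(y)e_w .
\end{align*}
Thus $\Theta$ is a $(t+r)\times h$ matrix, and the equations of the circuit prescribe its first $t$ rows. The row vector $f_v$ depends only on the coordinates before $v$. The column vector $g_v$ depends only on those after $v$. By (\ref{resolvent}),
\begin{equation}\label{partials}
\frac{\partial\Theta}{\partial y_v}=g_vf_v,\qquad
\frac{\partial f_v}{\partial y_w}=z_{wv}f_w .
\end{equation}
From now on, $f_v$, $g_v$ and $z_{wv}$ without an argument are evaluated at $\eta$.

Fix a free gate $j$. Let $\cD_j=\{x\in\cD:x>j\}$, and let $\eta^j$ be $\eta$ with the coordinates in $\cD_j$ replaced by zero. Write $\Theta_j=\Theta(\eta^j)$ and $\hat g_v=g_v(\eta^j)$. Define the fields
\begin{gather*}
K_j=K(\eta_v:v\in\cF,\ v>j),\qquad L_j=K_j(\eta_v:v<j),\\
R_j=K_j(\text{entries of }\Theta_j)\subseteq L_j(\eta_j).
\end{gather*}
Since $L_j$ is algebraic over $K(\eta_{\cF\setminus\{j\}})$, the element $\eta_j$ is transcendental over $L_j$. Also
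\begin{equation}\label{affine}
\Theta_j=\Theta^0+\eta_jJ,\qquad J=\hat g_jf_j,
\end{equation}
where $\Theta^0$ and $J$ have entries in $L_j$, and $\hat g_j$ has entries in $K_j$.

\begin{lemma}\label{freeze}
(a) Fix the coordinates outside $\cD_j$ at their values in $\eta$. The resulting equations for the coordinates in $\cD_j$ have coefficients in $R_j$, and $[R_j(\eta_{\cD_j}):R_j]\le r^r$.

(b) There is a matrix $G$ over $L$, depending on $j$, such that $\hat g_v=Gg_v$ for every gate $v$.
\end{lemma}
\begin{IEEEproof}
(a) If $\tilde y$ agrees with $\eta$ outside $\cD_j$, then (\ref{resolvent}) gives
\[
\Theta(\tilde y)=\Theta_j+\sum_{x\in\cD_j}\tilde y_x\,g_x(\tilde y)f_x(\eta^j).
\]
Here $f_x(\eta^j)$ is a row of $\Theta_j$, and $g_x(\tilde y)$ is polynomial in the unknowns with coefficients in $K_j$. So the coefficients lie in $R_j$. All free coordinates have been fixed, so the zero set is finite as in Lemma~\ref{degree}. B\'ezout's inequality gives the degree bound.

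(b) By (\ref{resolvent}),
\[
\hat g_v=g_v-\sum_{x\in\cD_j}\eta_x\,\hat g_x\,\big(\delta_x^{\top}Z(\eta)e_v\big).
\]
The scalar in parentheses is the entry of $g_v$ in the row of $x$. Hence the right side is a linear function of $g_v$ that does not otherwise depend on $v$.
\end{IEEEproof}

The next lemma is where minimality is used. As $\eta_j$ approaches $0$ or $1$, some later coefficient must become infinite.

\begin{lemma}\label{pole}
Let $c\in\{0,1\}$. There is an element $\varphi\in R_j$ which, as a rational function of $\eta_j$ over $L_j$, has a pole at $c$ of some order $\mu$ with $1\le\mu\le r^{2r}$.
\end{lemma}
\begin{IEEEproof}
Let $\Omega$ be an algebraic closure of $L$; it is algebraic over $L_j(\eta_j)$. Extend the order of vanishing at $\eta_j=c$ to a valuation $\nu$ of $\Omega$. Then $\nu(\eta_j-c)=1$, and $\nu$ is trivial on the elements algebraic over $L_j$.

Suppose that $\nu(\eta_x)\ge0$ for all $x\in\cD_j$. Then every coordinate of $\eta$ lies in the valuation ring. Reducing modulo its maximal ideal gives a solution with $y_j=c$, contrary to minimality. So $\nu(\eta_x)<0$ for some $x\in\cD_j$. As valuation rings are integrally closed, the monic minimal polynomial of $\eta_x$ over $R_j$ has a coefficient $\varphi$ with $\nu(\varphi)<0$.

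This polynomial has degree at most $r^r$ by Lemma~\ref{freeze}(a), and $\pm\varphi$ is an elementary symmetric function of its roots. It therefore suffices to show that $\nu(\theta)\ge-r^r$ for every root $\theta$.

Choose an $R_j$-embedding of $R_j(\eta_{\cD_j})$ in $\Omega$ that sends $\eta_x$ to $\theta$. By Lemma~\ref{freeze}(a), it produces a solution $\zeta$ that agrees with $\eta$ outside $\cD_j$ and has $\zeta_x=\theta$. We may assume $\nu(\theta)<0$, so that $\theta$ is transcendental over $L_j$. Apply Lemma~\ref{degree} to $\zeta$ with $\mathcal B=(\cF\setminus\{j\})\cup\{x\}$. It shows that $\eta_j$ has degree at most $r^r$ over $L_j(\theta)$.

Hence $Q(\eta_j,\theta)=0$ for a non-zero polynomial $Q(u,w)$ over $L_j$ of degree at most $r^r$ in $u$. Let $a(u)$ be its leading coefficient as a polynomial in $w$. Then $a(\eta_j)\theta$ is integral over $L_j[\eta_j]$, and $\nu(a(\eta_j))\le r^r$. Thus $\nu(\theta)\ge-r^r$.
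\end{IEEEproof}

For each free gate $i$ define
\[
\omega_i=\big(g_if_i,\ (\gamma_{ix})_{x\in\cD}\big)\in U:=L^{(t+r)\times h}\oplus L^r .
\]
Neither $U$ nor $\omega_i$ depends on the gate $j$ fixed above.

\begin{lemma}\label{independent}
The tensors $f_i\otimes\omega_i\in L^h\otimes_L U$, for $i\in\cF$, are linearly independent over $L$.
\end{lemma}
\begin{IEEEproof}
Fix $j\in\cF$. It is enough to find a linear form that vanishes on $f_i\otimes\omega_i$ for all free $i<j$, but not on $f_j\otimes\omega_j$.

Take $c\in\{0,1\}$, and let $\varphi$ and $\mu=\mu_c$ be as in Lemma~\ref{pole}. Write $\varphi$ as a quotient of two polynomials over $K_j$ in the entries of $\Theta_j$. For free $i\le j$ the derivation $\xi_i$ vanishes on $K_j$. So the chain rule gives a matrix $\lambda$ over $L_j(\eta_j)$, independent of $i$, with
\begin{equation}\label{chain}
\xi_i\varphi/\varphi=\langle\lambda,\xi_i\Theta_j\rangle .
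\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the sum of the products of corresponding entries.

Write $\varphi=(\eta_j-c)^{-\mu}a(\eta_j)/b(\eta_j)$, where $a$ and $b$ are polynomials over $L_j$ that do not vanish at $c$. If $i<j$, then $\xi_i\eta_j=0$, and $\xi_i$ maps $L_j$ into itself by (\ref{gamma}). Thus $\xi_i\varphi/\varphi=\xi_ia/a-\xi_ib/b$ has no pole at $c$. On the other hand, $\xi_j$ vanishes on $L_j$ by (\ref{gamma}). So $\xi_j\varphi/\varphi$ has a simple pole at $c$, with residue $-\mu$.

Let $u$ be a new indeterminate over $L$. Let $\lambda(u)$ be obtained from $\lambda$ by the substitution $\eta_j\mapsto u$, which fixes $L_j$. For $T\in L^{(t+r)\times h}$ put
\begin{align*}
B(T)&=\Res_{u=c}\ \langle\lambda(u),T\rangle,\\
A(T)&=\Res_{u=c}\ (u-\eta_j)\langle\lambda(u),T\rangle .
\end{align*}
The residues are taken in $L(u)$, so $A$ and $B$ are $L$-linear forms.

For $i<j$, by (\ref{affine}), the substitution takes $\xi_i\Theta_j$ to
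\[
\xi_i\Theta^0+u\,\xi_iJ=\xi_i\Theta_j+(u-\eta_j)\xi_iJ .
\]
It leaves $\xi_j\Theta_j=J$ unchanged. Substituting in (\ref{chain}) and taking residues, we get
\begin{gather}
B(\xi_i\Theta_j)+A(\xi_iJ)=0\qquad(i<j),\label{off}\\
B(J)=-\mu,\qquad A(J)=-\mu(c-\eta_j).\label{on}
\end{gather}

We next expand (\ref{off}). All sums below run over $x\in\cD$ with $x<j$. Note that $f_v(\eta^j)=f_v$ for $v\le j$. So for free $i<j$, equation (\ref{partials}) and Lemma~\ref{freeze}(b) give
\begin{align*}
\xi_i\Theta_j&=Gg_if_i+\sum_x\gamma_{ix}\,\hat g_xf_x,\\
\xi_iJ&=\hat g_j\Big(z_{ij}f_i+\sum_x\gamma_{ix}z_{xj}f_x\Big).
\end{align*}
Define linear forms $\alpha_c$ on $L^h$ and $\beta_c$ on $U$ by
\begin{align*}
\alpha_c(f)&=A(\hat g_jf),\\
\beta_c(T,\gamma)&=B(GT)+\sum_x\gamma_x\big(B(\hat g_xf_x)+z_{xj}\alpha_c(f_x)\big).
\end{align*}
Then (\ref{off}) becomes
\begin{equation}\label{key}
\beta_c(\omega_i)=-z_{ij}\,\alpha_c(f_i)\qquad(i<j).
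\end{equation}
We have $Gg_jf_j=J$, and $\gamma_{jx}=0$ for $x<j$. So (\ref{on}) becomes
\begin{equation}\label{diag}
\beta_c(\omega_j)=-\mu_c,\qquad \alpha_c(f_j)=-\mu_c(c-\eta_j).
\end{equation}

The factor $z_{ij}$ in (\ref{key}) is the same for $c=0$ and $c=1$. Hence the linear form
\[
\Lambda(f\otimes\omega)=\alpha_0(f)\beta_1(\omega)-\alpha_1(f)\beta_0(\omega)
\]
vanishes on $f_i\otimes\omega_i$ for all free $i<j$. By (\ref{diag}),
\[
\Lambda(f_j\otimes\omega_j)=-\mu_0\mu_1\eta_j-\mu_0\mu_1(1-\eta_j)=-\mu_0\mu_1 .
\]
This is non-zero in $K$, because $1\le\mu_c\le r^{2r}$.
\end{IEEEproof}

\begin{theorem}\label{coding}
Let $K$ be an algebraically closed field of characteristic zero or greater than $(kt)^{2kt}$. Every $K$-minimal circuit with $k$ inputs and $t$ outputs has at most $(k-1)k^2t$ gates.

Consequently, if a network with $k$ sources and $t$ terminals has a scalar linear solution over a field of such a characteristic, then over a finite extension of that field it has one with at most $(k-1)k^2t$ coding edges.
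\end{theorem}
\begin{IEEEproof}
Lemma~\ref{independent} gives $|\cF|\le h((t+r)h+r)$. By (\ref{rbound}),
\[
n=r+|\cF|\le ht(1+2h+h^2)=(k-1)k^2t .
\]
For the second statement, apply Lemma~\ref{circuit} to the algebraic closure of the given field. The finitely many coefficients of the resulting solution lie in a finite extension.
\end{IEEEproof}

\section{Lower bounds on sources and terminals}\label{s3}
In this section we show that networks with few sources and terminals can single out only few primes. Implied constants are absolute.

We use the following result \cite[Theorem~2.1]{doss}. Consider $s$ integer polynomials in $m\ge1$ variables, of degree at most $D\ge1$, with coefficients of absolute value at most $e^H$. Suppose that they have a finite number $T\ge0$ of complex zeros. Then there is a positive integer $\Delta$ with
\begin{align*}
\log\Delta\le{}&(11m+4)D^{3m+1}H\\
&+(55m+99)\log((2m+5)s)\,D^{3m+2},
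\end{align*}
such that they have exactly $T$ zeros over $\Fbar_p$ for every prime $p\nmid\Delta$.

For an integer $M\ge2$, call a circuit \emph{$M$-small} if $kt\le M$ and it has at most $M$ gates.

\begin{lemma}\label{delta}
For every $M$-small circuit $\cC$ there is a positive integer $\Delta(\cC)$, with $\log\Delta(\cC)\le M^{O(M)}$, that has the following property. If $p\nmid\Delta(\cC)$, then $\cC$ has a solution over $\Fbar_p$ if and only if it has one over $\mathbb C$.
\end{lemma}
\begin{IEEEproof}
If there are no gates, solvability does not depend on the field. Otherwise there are at most $M$ equations in $n\le M$ variables. Their degrees are at most $n$, and their coefficients have absolute value at most $3^n+1$. If there is no complex solution, apply the quoted result with $T=0$.

Suppose there are complex solutions. We add equations of the form $y_v=m_v$, with integers $0\le m_v\le n^n$, until the solution set is finite and non-empty.

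As long as the set is infinite, some coordinate $y_v$ is non-constant on one of its irreducible components. That component has degree at most $n^n$. General hyperplane sections give an irreducible curve in it, of degree at most $n^n$, on which $y_v$ is non-constant. Any value that $y_v$ omits on the curve is its value at one of the at most $n^n$ branches at infinity. So one of $0,\ldots,n^n$ is attained, and we add the corresponding equation. Each coordinate is used at most once, so the process stops.

The enlarged system has at most $2M$ equations, with $D\le M$ and $H=O(M\log M)$. The quoted result gives it a solution over $\Fbar_p$ whenever $p\nmid\Delta$.
\end{IEEEproof}

Let $\cE(M)$ consist of the primes up to $M^{2M}$ and the prime divisors of $\Delta(\cC)$ for all $M$-small circuits $\cC$. A circuit is specified by $k$, $t$, $n$, the parents of its gates, and its outputs. So there are $M^{O(M)}$ such circuits, and for an absolute constant $C$,
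\begin{equation}\label{count}
\sum_{p\in\cE(M)}\log p\le M^{CM}.
\end{equation}

\begin{lemma}\label{exceptional}
Let $P$ be a finite set of primes. If $\chi(\cN)$ is $P$ or its complement, and $k^3t\le M$, then $P\subseteq\cE(M)$.
\end{lemma}
\begin{IEEEproof}
We first show that if $\chi(\cN)$ contains a prime $\ell\notin\cE(M)$, then it contains every prime outside $\cE(M)$.

We have $\ell>M^{2M}\ge(kt)^{2kt}$. Lemma~\ref{circuit} over $\Fbar_\ell$ gives a circuit $\cC$, which is $M$-small by Theorem~\ref{coding}. Since $\ell\nmid\Delta(\cC)$, this circuit has a solution over $\mathbb C$. It therefore has one over $\Fbar_p$ for every $p\notin\cE(M)$. By Lemma~\ref{circuit}, so does $\cN$.

Now $\cE(M)$ is finite. If $\chi(\cN)=P$, then $\chi(\cN)$ is finite, so it contains no prime outside $\cE(M)$. If $\chi(\cN)$ is the complement of $P$, then it contains some prime outside $\cE(M)$, and hence all of them. In both cases $P\subseteq\cE(M)$.
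\end{IEEEproof}

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following properties. Let $\cN$ have $k$ sources and $t$ terminals, and let $\chi(\cN)$ be a finite set $P$ or its complement. In particular, $\cN$ may be any $P$-Fano or $P$-non-Fano network.

(a) If $q=\prod_{p\in P}p$ is sufficiently large, then
\[
k^3t\ge c_0\,\frac{\log\log q}{\log\log\log q}.
\]

(b) For every sufficiently large $x$ there is a set of at most $\sqrt x$ primes, depending only on $x$, such that if $P$ contains a prime outside this set, then
\[
k^3t\ge c_0\,\frac{\log x}{\log\log x}.
\]

Both statements remain true with $t^4$ in place of $k^3t$.
\end{theorem}
\begin{IEEEproof}
For (a), take $M=\max\{2,k^3t\}$. Lemma~\ref{exceptional} and (\ref{count}) give $\log\log q\le CM\log M$, which implies the bound.

For (b), take $M=\lfloor c_0\log x/\log\log x\rfloor$. If $c_0$ is small enough, then (\ref{count}) gives $|\cE(M)|\le\sqrt x$. If $P\not\subseteq\cE(M)$, then $k^3t\ge M+1$ by Lemma~\ref{exceptional}.

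Finally, a message that no terminal demands can be set to zero. Deleting its source therefore leaves $\chi(\cN)$ unchanged. After all such deletions $k\le t$, so $k^3t\le t^4$.
\end{IEEEproof}

\section{Generalized Fano and non-Fano networks with three sources}\label{s4}
In this section we construct networks that match the lower bounds.

A \emph{program} is a sequence of square matrices that starts with $I$, together with a list of tests. Each later matrix is either chosen freely or is the sum or the product of two earlier ones. A test requires that a matrix be zero, that it be invertible, or that two matrices be equal. The length of a program is the number of its matrices and tests.

\begin{lemma}\label{program}
For every program of length $m$ there is a network with three sources and $O(m)$ terminals, nodes and edges that has the following property. It has a $d$-dimensional solution over $F$ if and only if the free matrices can be chosen in $F^{d\times d}$ so that all tests are passed.
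\end{lemma}
\begin{IEEEproof}
Let the messages be $a$, $b$ and $c$. A \emph{signal} is either a message or the symbol on a new edge whose tail receives two earlier signals and nothing else. The head of this edge is joined to every node that uses the signal. In a solution we may assume that the head forwards its symbol unchanged. We may also multiply a signal by an invertible matrix, adjusting the nodes that use it.

First form a signal from $a$ and $b$. Add one terminal that must recover $a$ from this signal and $b$, and another that must recover $b$ from it and $a$. Both coefficients of the signal are then invertible. After a change of basis in $b$, the signal is $S_I=a+b$. In the same way, after a change of basis in $c$, we obtain a signal $H=c-a$.

Each row of the following table forms a new signal $Y$ from $Y_1$ and $Y_2$. It also adds a terminal that receives $Y$ and $Y_3$ and demands the message $s$. In the first row $X$ is arbitrary.
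\[
\begin{array}{l|c|c|c}
\qquad Y & Y_1,\,Y_2 & Y_3 & s\\ \hline
S_X=a+Xb & a,\ b & b & a\\
V_X=c+Xb & H,\ S_X & b & c\\
W_X=c-a-Xb & H,\ b & S_X & c\\
H_X=c-Xa & V_X,\ S_I & a & c\\
S_{X+X'} & V_X,\ W_{X'} & b & a\\
V_{XX'} & H_X,\ S_{X'} & b & c\\
S_X & V_X,\ H & b & a
\end{array}
\]
In every row $Y_3$ does not involve $s$. So the decoding matrix applied to $Y$ is invertible, and we may absorb it into $Y$. The terminal is then satisfied exactly when
\[
Y=AY_1+BY_2=s-DY_3
\]
for some matrices $A$, $B$ and $D$.

Compare the coefficients of $a$, $b$ and $c$. In the first row this gives $A=I$, with $B$ arbitrary. In the other six rows it forces $(A,B)$ to be, in order,
\[
(I,I),\ (I,-X),\ (I,-X),\ (I,-I),\ (I,X),\ (I,-I).
\]
In each row these values do satisfy the terminal, and they give the signal listed.

For each matrix $X$ of the program, we first form $S_X$. For a free matrix we use row 1, for a sum row 5, and for a product rows 6 and 7. We then form $V_X$, $W_X$ and $H_X$ by rows 2 to 4.

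Each test takes one more terminal:
\begin{itemize}
\item $a$ can be recovered from $S_X$ alone exactly when $X=0$;
\item $b$ can be recovered from $S_X$ and $a$ exactly when $X$ is invertible;
\item $c$ can be recovered from $W_X$ and $S_{X'}$ exactly when $X=X'$.
\end{itemize}
Thus every solution gives matrices that pass the tests, and any such matrices give a solution.
\end{IEEEproof}

\begin{lemma}\label{upper}
(a) Let $q\ge3$, and let $P$ be its set of prime divisors. There are $P$-Fano and $P$-non-Fano networks with three sources and $O(\log q/\log\log q)$ terminals, nodes and edges.

(b) Let $m\ge1$, and let $P$ be the set of all primes below $2^{m+1}$. There is a $P$-Fano network with three sources and $O(m)$ terminals, nodes and edges.
\end{lemma}
\begin{IEEEproof}
(a) Put $\rho=\lceil\sqrt{\log q}\,\rceil+1$. Compute $2I,\ldots,\rho I$ by addition, and then compute $qI$ by Horner's rule in base $\rho$. This standard method takes at most $\rho+2\log_\rho q=O(\log q/\log\log q)$ steps. Test that $qI$ is zero for the first network, and that it is invertible for the second.

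(b) Start with $N_0=I$. For $1\le i\le m$, choose $X_i$ freely and put $N_i=2N_{i-1}+X_i$. Use the tests
\[
X_i^2=X_i,\qquad X_iN_{i-1}=N_{i-1}X_i,\qquad N_m=0 .
\]
Every prime $p<2^{m+1}$ has a multiple in $[2^m,2^{m+1})$. Take the $X_i$ to be the scalar matrices given by its binary digits after the leading one. This passes the tests in characteristic $p$.

Conversely, suppose that the tests are passed. Commuting matrices are simultaneously triangularizable over the algebraic closure. By induction, every eigenvalue of $N_i$ is therefore the image of an integer in $[2^i,2^{i+1})$. Since $N_m=0$, the characteristic divides a positive integer below $2^{m+1}$.
\end{IEEEproof}

In (b), the product $q$ of the primes in $P$ satisfies $\log q=\Theta(2^m)$ by Chebyshev's estimate. So $k^3t=O(\log\log q)$ for these networks, and Theorem~\ref{lower}(a) is tight up to the factor $\log\log\log q$.

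\begin{theorem}\label{tight}
No $P$-Fano or $P$-non-Fano network has fewer than three sources. Fix $k\ge3$. For all sufficiently large $x$ and all but at most $\sqrt x$ primes $p\le x$, the least number of terminals in a $\{p\}$-Fano network with at most $k$ sources is
\[
\Theta(\log p/\log\log p),
\]
with constants depending only on $k$. The same holds for $\{p\}$-non-Fano networks.
\end{theorem}
\begin{IEEEproof}
The first statement is known (see \cite{song}), and we include the short argument. Adding an isolated source if necessary, suppose that there are two sources. A solution over $\Fbar_p$ gives, by Lemma~\ref{circuit}, a circuit whose nodes lie on a line. For any prime $\ell$, map these points injectively into $\Fbar_\ell$, fixing $0$ and $1$. A gate whose parents coincide lies at the same point as they do. A gate whose parents are distinct can be placed anywhere on the line. So the circuit has a solution over $\Fbar_\ell$. Hence $\chi(\cN)$ is empty or contains every prime.

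The remaining statements follow from Theorem~\ref{lower}(b) and Lemma~\ref{upper}(a).
\end{IEEEproof}

\section{Conclusion}\label{s5}
The generalized Fano and non-Fano networks of \cite{das} can be replaced by networks with three sources and $O(\log q/\log\log q)$ terminals. With a fixed number of sources, this order cannot be improved for almost all primes $q$, whatever the size of the interior of the network. The reason is that, in characteristic zero or greater than $(kt)^{2kt}$, a scalar linear solution never needs more than $(k-1)k^2t$ coding edges once field extensions are allowed.

Two questions are not settled here. When the number of sources may grow, we have shown only that the least number of terminals lies between $(\log p)^{1/4-o(1)}$ and $(\log p)^{1-o(1)}$ for almost all primes $p$. We also do not know whether Theorem~\ref{coding} holds in small characteristic, where the field extensions may be inseparable and the pole orders in Lemma~\ref{pole} may be divisible by the characteristic.

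\begin{thebibliography}{99}
\bibitem{dfz05} R. Dougherty, C. Freiling, and K. Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{dfz07} R. Dougherty, C. Freiling, and K. Zeger, ``Networks, matroids, and non-Shannon information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{rai} B. K. Rai and B. K. Dey, ``On network coding for sum-networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{das} N. Das and B. K. Rai, ``Generalized Fano and non-Fano networks,'' arXiv:1609.05815, 2016.
\bibitem{cz} J. Connelly and K. Zeger, ``A class of non-linearly solvable networks,'' arXiv:1601.03803, 2016.
\bibitem{pena} V. Pe\~na-Macias and R. M. Saenz Lesmes, ``Char-$m$ networks and the inverse function method for network coding,'' arXiv:2612.39092, 2026.
\bibitem{lsb} M. Langberg, A. Sprintson, and J. Bruck, ``The encoding complexity of network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
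\bibitem{song} W. Song, K. Cai, R. Feng, and C. Yuen, ``The complexity of network coding with two unit-rate multicast sessions,'' arXiv:1007.2928.
\bibitem{iwama} K. Iwama, H. Nishimura, M. Paterson, R. Raymond, and S. Yamashita, ``Polynomial-time construction of linear network coding,'' in \emph{Proc. ICALP}, 2008.
\bibitem{km} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, 2003.
\bibitem{kw} S. Kratsch and M. Wahlstr\"om, ``Representative sets and irrelevant vertices: New tools for kernelization,'' in \emph{Proc. FOCS}, 2012.
\bibitem{hlw} Z. He, J. Li, and M. Wahlstr\"om, ``Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs,'' arXiv:2011.13485, 2020.
\bibitem{doss} C. D'Andrea, A. Ostafe, I. E. Shparlinski, and M. Sombra, ``Reductions modulo primes of systems of polynomial equations and algebraic dynamical systems,'' arXiv:1505.05814.
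\bibitem{bell} J. Bell, D. Funk, B. D. Kim, and D. Mayhew, ``Effective versions of two theorems of Rado,'' \emph{Q. J. Math.}, vol. 71, 2020.
\bibitem{bry} T. Brylawski, ``Finite prime-field characteristic sets for planar configurations,'' \emph{Linear Algebra Appl.}, vol. 46, 1982.
\bibitem{dfz08} R. Dougherty, C. Freiling, and K. Zeger, ``Linear network codes and systems of polynomial equations,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{kpy} L. K\"uhne, R. Pendavingh, and G. Yashfe, ``Von Staudt constructions for skew-linear and multilinear matroids,'' \emph{Combinatorial Theory}, vol. 3, 2023.
\end{thebibliography}

\end{document}
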